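# Preconditioning Anharmonic Lattices: Sharp Bounds on the Asymptotic Variance

Claude

*Autonomous unpublished manuscript*

**Abstract.** We bound the asymptotic variance of preconditioned overdamped Langevin dynamics for anharmonic, inhomogeneous lattices. For extensive observables it equals an explicit term plus a remainder of harmonic size, uniformly in the number of particles and in the preconditioner. This extends results of Alrachid, Mones and Ortner beyond quadratic energies, with no smallness condition on the anharmonicity. For even energies, no admissible preconditioner accelerates the sampling of the energy by more than a factor of order $N$, $\log N$ or $1$ in dimension $1$, $2$ or $\ge3$. These orders are attained by the nonlinear model that they studied numerically. Without evenness, thermal expansion can raise the speed-up to $N^{2/d}$.

## 1. Introduction

Equilibrium properties of a molecular system are averages $\mu(f)$ against a Gibbs measure $\mu(du)\propto e^{-E(u)}du$ on $\mathbb R^N$. They are commonly estimated by time averages along a Langevin trajectory. For large $N$ the energy $E$ is badly conditioned, so one expects a preconditioner to help. How much it helps depends on $f$.

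Our starting point is the work of Alrachid, Mones and Ortner [1]. For a *quadratic* energy on a $d$-dimensional lattice they solved the Poisson equation explicitly. They found that preconditioning enlarges the spectral gap by a factor $N^{2/d}$, but reduces the asymptotic variance of the energy only by a factor of order

$$\rho_d:=\begin{cases}N,&d=1,\\ \log N,&d=2,\\ 1,&d\ge3.\end{cases}$$

For anharmonic energies they gave a central limit theorem, with no estimate of the variance in terms of $N$, and numerical evidence for one potential. The present paper supplies the missing estimate.

Later work has optimised the diffusion or friction matrix [2, 3, 4]. The recently proved KLS theorem (see [5] and its references) determines the spectral gap of every log-concave measure up to a constant. A spectral gap, however, gives only the bound $N\lambda_{\max}(PG)$ for an extensive observable, where $P$ is the preconditioner and $G$ the lattice Green's function. For even energies and observables we replace this by $\operatorname{Tr}(PG)$. When $P=I$ and $d\ge3$, the bound drops from $N^{1+2/d}$ to the optimal $N$.

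Our lattices are also known as $\nabla\phi$ models. Much is known about their scaling limits and covariance decay [6, 7, 8], their quantitative homogenisation [9, 10], and non-convex potentials [11]. Sharp relaxation rates are known for conservative dynamics with product equilibria, which include the infinite homogeneous chain [12]. For $d\ge2$ we know of no earlier bound of the right order on the asymptotic variance of an anharmonic energy.

### 1.1 Preconditioned Langevin dynamics

For a symmetric positive definite matrix $P$, let $X_t$ be the stationary solution of

$$dX_t=-P^{-1}\nabla E(X_t)\,dt+\sqrt2\,P^{-1/2}dB_t .$$

By the Kipnis–Varadhan theorem [13], $t^{-1/2}\int_0^t(f(X_s)-\mu(f))\,ds$ converges in law to a centred Gaussian with variance

$$\sigma_{f,P}^2=2\sup_{\psi\in H^1(\mu)}\frac{\operatorname{Cov}_\mu(f,\psi)^2}{\mu(\nabla\psi^TP^{-1}\nabla\psi)},\tag{1.1}$$

provided $f\in L^2(\mu)$ and the supremum is finite. The same formula applies to the reversible diffusion with a position-dependent preconditioner $P(u)$. It shows that $\sigma_{f,P}$ is a seminorm in $f$ and is increasing in $P$. Unless stated otherwise, $P$ is constant.

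### 1.2 Method

We bound (1.1) for all $P$ with a single random vector field. This field is a Helffer–Sjöstrand representation, as in [6, 7], but built from the *preconditioned* dynamics, which forgets its past in a time of order one.

To estimate it we adapt a scheme from stochastic homogenisation: a sensitivity estimate, an absorption ("buckling") argument, and a perturbative annealed Meyers estimate [14, 15, 16]. Armstrong and Dario [10] earlier applied homogenisation methods to the unpreconditioned dynamics. Degenerate potentials are handled by the even–odd decimation of Cotar and Deuschel [17]. Neither translation invariance nor a maximum principle is needed.

### Outline

Section 2 describes the models, and Section 3 records their spectral gap. Section 4 contains the main theorem and three examples. Section 5 treats the numerical model of [1]. All proofs are in Section 6.

## 2. Preliminaries

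### 2.1 The lattice and the model preconditioner

Let $d\ge1$ and $M\ge4$. We allow two boundary conditions.

* *Clamped:* the free sites are $\{1,\dots,M\}^d$, $u=0$ elsewhere, and $N=M^d$.
* *Periodic:* the sites are $(\mathbb Z/M\mathbb Z)^d$ with $M$ even, $u$ has zero mean, and $N=M^d-1$.

Let $\mathcal B$ be the set of bonds $e=(x,x+\mathbf e_i)$ with a free endpoint, and put $D_eu=u(x+\mathbf e_i)-u(x)$. We write $|e-b|$ for the graph distance between the base points of two bonds, and $\langle e-b\rangle=1+|e-b|$. Define

$$P_0=D^TD,\qquad G=P_0^{-1},\qquad \mathcal G=\operatorname{ran}D,\qquad \Pi=DGD^T .$$

Thus $P_0$ is the model preconditioner of [1], and $\Pi$ is the orthogonal projection onto $\mathcal G$. The explicit spectrum of $P_0$ gives

$$cM^{-2}I\le P_0\le4dI,\qquad \operatorname{Tr}G\asymp N\rho_d .\tag{2.1}$$

Through $\eta=Du$ we identify functions and measures on $\mathbb R^N$ with those on $\mathcal G$. Then $|\nabla_{\mathcal G}\psi|^2=\nabla\psi^TG\nabla\psi$.

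Multiplying $P$ by a constant only rescales time, so comparisons need a normalisation. Following the time-step discussion in [1], we call $P$ *admissible* if $P(u)\ge P_0/(4d)$ for all $u$. Both $I$ and $P_0$ are admissible.

### 2.2 Model Hamiltonians

A function $W$ on $\mathbb R^{\mathcal B}$ has *range $r$* if $\partial_e\partial_bW=0$ whenever $|e-b|>r$. We take $E(u)=W(Du)$ with $W\in C^3$, and assume one of the following, where $\kappa,K,\ell>0$.

**(A) Many-body energies.** $W$ has range $r$, its second and third partial derivatives are bounded by $K$, and $\nabla^2E\ge\kappa P_0$.

**(B) Degenerate or slightly non-convex springs.** $W(\eta)=\sum_e\phi_e(\eta_e)$, where

$$|\phi_e''|,|\phi_e'''|\le K,\qquad \phi_e'(t+\ell)-\phi_e'(t)\ge\kappa\ell\ \ (t\in\mathbb R),\qquad \phi_e''\ge-\varepsilon_0 .$$

The number $\varepsilon_0=\varepsilon_0(d,\kappa,K,\ell)>0$ is fixed in Lemma 6.1.

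The interactions may vary arbitrarily in space. The constants $c,C>0$, and those implied by $\asymp$, depend only on $d,r,\kappa,K,\ell$. They never depend on $M$ or $P$.

### 2.3 Observables

We consider $f(u)=F(Du)$, where $F\in C^2$ has range $r$ and derivatives of polynomial growth. In case (B) we require $F=\sum_eF_e(\eta_e)$. Set

$$m_f=\operatorname{Cov}_\mu(f,u)\in\mathbb R^N,$$

$$[f]_p=\max_e\|\partial_eF\|_{L^p(\mu)}+\max_{e,b}\|\partial_e\partial_bF\|_{L^p(\mu)}+\max_e|D_em_f| .$$

Any representative $F$ of $f$ may be used. We have $m_f=0$ if $E$ and $f$ are even, or if the lattice is periodic and both are translation invariant.

## 3. Exponential convergence to equilibrium

Let $\Sigma$ be the covariance matrix of $\mu$.

**Proposition 3.1.** *Under (A) or (B),*

$$\operatorname{Var}_\mu\psi\le C\mu(\nabla\psi^TG\nabla\psi),\qquad cG\le\Sigma\le CG.\tag{3.1}$$

*The spectral gap of the $P$-dynamics is therefore comparable to the smallest eigenvalue of $P^{-1}P_0$.*

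*Proof.* See Section 6.2. ∎

This result is preparatory. Under (A) it is the Brascamp–Lieb inequality, and related inequalities for non-convex springs appear in [11, 17]. We shall also use the standard consequence of a Poincaré inequality that centred Lipschitz functions have bounded moments of every order.

## 4. Bounds on the asymptotic variance

### 4.1 The main theorem

**Theorem 4.1.** *Assume (A) or (B). There are $p\in[2,\infty)$ and $C$, depending only on $d,r,\kappa,K,\ell$, such that for every $M$, every observable $f$ as in Section 2.3, and every symmetric positive definite $P$,*

$$2\,m_f^TPm_f\ \le\ \sigma_{f,P}^2\ \le\ 2\,m_f^TPm_f+C\,[f]_p^2\operatorname{Tr}(PG).$$

*Proof.* See Sections 6.4 and 6.5. ∎

Suppose, for instance, that $E$ and $F$ are even and $|\partial_e\partial_bF|\le1$. Then $\partial_eF$ is centred and Lipschitz, so $\sigma_{f,P}^2\le C\operatorname{Tr}(PG)$.

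### 4.2 Example 1: Energy

We use the total energy. For the energy per particle, divide all variances by $N^2$.

**Corollary 4.2.** *Under (A) or (B), $\sigma_{E,P_0}^2\asymp N$. If $m_E=0$, then $\sigma_{E,P}^2\le C\operatorname{Tr}(PG)$ for every constant $P$, and*

$$\sigma_{E,I}^2\le C\rho_d\,\sigma_{E,P}^2$$

*for every admissible $P$, constant or position-dependent.*

So for $d\ge3$ and $m_E=0$, no tuning of the preconditioner gains more than a constant factor. The next theorem shows that the trace bound is sharp.

**Theorem 4.3.** *Let $E$ be even, and let $P$ be any symmetric positive definite matrix.*

*(a) Suppose (B) holds and*

$$\phi_e(t)=\tfrac12k_et^2+\int(1-\cos\omega t)\,\pi_e(d\omega),$$

*with $k_e\ge\kappa$ and finite nonnegative measures $\pi_e$. Then $\sigma_{E,P}^2\asymp\operatorname{Tr}(PG)$.*

*(b) Suppose $W=\sum_e\phi_e(\eta_e)$ with $\phi_e$ even, $\kappa\le\phi_e''\le K$ and $|\phi_e'''|\le\varepsilon\le K$. With $H=\nabla^2E(0)$,*

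$$\big|\sigma_{E,P}^2-\tfrac12\operatorname{Tr}(PH^{-1})\big|\le C\varepsilon\operatorname{Tr}(PH^{-1}).$$

*(c) Suppose (A) holds, or (B) holds with $\phi_e''\ge0$. Let $\sigma^2_{E,P}(T)$ be the asymptotic variance of $E$ when the dynamics is run with the energy $E/T$. There is a constant $T_1>1$ such that*

$$\int_1^{T_1}\sigma_{E,P}^2(T)\,dT\asymp\operatorname{Tr}(PG).$$

*Proof.* See Section 6.6 for both results. ∎

The case $\varepsilon=0$ of (b) is the formula of [1, Section 4.3], whose prefactor $2$ should read $1/2$.

### 4.3 Example 2: Bond-length

Let $f_e(u)=D_eu$.

**Theorem 4.4.** *Under (A) or (B), $\sum_e\sigma_{f_e,P}^2\asymp\operatorname{Tr}(PG)$ for every $P$. On the periodic lattice with identical springs, every bond satisfies $\sigma_{f_e,I}^2\asymp\rho_d$ and $\sigma_{f_e,P_0}^2\asymp1$.*

*Proof.* See Section 6.7. ∎

Under (A), the upper bound can also be deduced from the bounded Stein kernels of [18].

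For $d=2$ the theorem corrects [1, Section 4.4], where the speed-up is stated to be bounded. That argument gives first differences of the Green's function the decay $|x|^{-d}$, whereas they decay like $|x|^{1-d}$. Already for $E=\frac12|Du|^2$ one has $\sum_e\sigma^2_{f_e,I}=2\operatorname{Tr}G\asymp N\log N$.

### 4.4 Example 3: Thermal expansion

The vector $m_E$ is the derivative of the mean displacement with respect to temperature. It vanishes for every quadratic energy, but it can dominate for an anharmonic one.

On the clamped lattice let $h(x)=\prod_i\sin(\pi x_i/(M+1))$, and choose signs $s_e=\pm1$ with $s_eD_eh=|D_eh|$. Put

$$\phi_e(t)=\tfrac12t^2+\varepsilon s_e\chi(t),\qquad \chi(t)=\int_0^t\log\cosh s\,ds.\tag{4.1}$$

All bonds then carry the same slightly asymmetric spring, oriented towards the middle of the box. For $\varepsilon\le\frac12$ this model satisfies (A), and its harmonic approximation is $\frac12|Du|^2$.

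**Theorem 4.5.** *There is $\varepsilon_1(d)>0$ such that, for the springs (4.1) with $0<\varepsilon\le\varepsilon_1$,*

$$c\,\varepsilon^2N^{2/d}\le\frac{\sigma_{E,I}^2}{\sigma_{E,P_0}^2}\le CN^{2/d}.$$

*Proof.* See Section 6.8. ∎

Hence the term $2m_f^TPm_f$ describes a real effect, and the hypothesis $m_E=0$ in Corollary 4.2 cannot be dropped.

## 5. The model used in the numerical tests

The simulations in [1, Section 5] use the clamped lattice, the preconditioner $P_0/(4d)$, and

$$\phi_e(t)=\frac{t^2}{8d}+\frac1{16}\Big(1-\cos\frac{2t}{\sqrt d}\Big).$$

This spring is not uniformly convex, because $\phi_e''$ has zeros. It satisfies (B) with $\kappa=1/(4d)$, $\ell=\pi\sqrt d$ and $K=1$, and it has the form required in Theorem 4.3(a).

The speed-up for the energy is therefore $\asymp\rho_d$ in every dimension. By Theorem 4.4, the same holds for the bond-length variance averaged over bonds. The ratios computed from the table in [1] are consistent with this:

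| | $M$ | Energy | Bond-length |
|---|---|---|---|
| $d=2$ | 4, 8, 16, 32 | 2.5, 3.4, 4.3, 5.2 | 3.8, 5.7, 6.5, 10 |
| $d=3$ | 4, 6, 9, 13 | 2.9, 2.3, 2.4, 2.6 | 2.5, 2.4, 2.5, 2.9 |

## Conclusion

Without thermal expansion, the limits on preconditioning found for harmonic lattices persist under strong anharmonicity and for all admissible preconditioners. With thermal expansion, the gain for the energy can be as large as the condition number.

Two points are not settled here. For $d\le2$, the matching lower bound for the energy at a prescribed temperature is proved only in cases (a) and, for small $\varepsilon$, (b) of Theorem 4.3. For other even convex models we have it on average over temperatures. Also, on clamped lattices the bond-length result concerns the average over bonds. Time discretisation and metastable potentials are outside our scope.

## 6. Proofs

### 6.1 Preliminaries for case (B)

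Make each free site with odd coordinate sum a *cluster*. If the lattice is clamped, $d=1$ and $M$ is even, add the site $M$ to the cluster $\{M-1\}$.

For $j\ge1$, let $S_j$ be the set of bonds touching the $j$th cluster. Let $Z_j\subset\mathbb R^{S_j}$ be spanned by the vectors $D\delta_x$ with $x$ in that cluster. The sets $S_j$ are disjoint, and $Z=\bigoplus_jZ_j\subset\mathcal G$. Let $S_0$ consist of the remaining bonds.

Write $\eta=\xi+z$ with $\xi\perp Z$ and $z\in Z$. A subscript $j$ on a vector denotes restriction to $S_j$. Given $\xi$, the variables $z_j$ are independent under $\mu$, with laws

$$\nu_j(dz_j)=e^{W_j(\xi_j)-\Phi_j(\xi_j+z_j)}dz_j,\qquad\Phi_j(\eta_j)=\sum_{e\in S_j}\phi_e(\eta_e),$$

where $W_j$ is defined by normalisation. Set

$$\tilde W(\eta)=\sum_{j\ge1}\big(W_j(\xi_j)+\tfrac12|z_j|^2\big)+\sum_{e\in S_0}\phi_e(\eta_e).$$

Then $\xi$ has the same law under $\mu$ as under the measure $\tilde\mu\propto e^{-\tilde W}$ on $\mathcal G$.

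**Lemma 6.1.** *For small enough $\varepsilon_0$, the following hold uniformly in $j$ and $\xi$.*

*(i) $\nu_j$ satisfies a Poincaré inequality with constant $C$.*

*(ii) Let $X\in C^2(\mathbb R^{S_j})$ have derivatives of polynomial growth. Then*

$$|\nabla_\xi\nu_j(X)|+|\operatorname{Cov}_{\nu_j}(X,z_j)|+|\nabla_\xi\operatorname{Cov}_{\nu_j}(X,z_j)|\le C\nu_j(|\nabla X|^2)^{1/2},$$

$$|\nabla_\xi^2\nu_j(X)|\le C\nu_j(|\nabla X|^2+|\nabla^2X|^2)^{1/2}.$$

*(iii) $\tilde W$ satisfies (A) with range $2$ and constants depending only on $d,\kappa,K,\ell$.*

*Proof.* (i) The moving average $\bar\phi_e(t)=\ell^{-1}\int_{-\ell/2}^{\ell/2}\phi_e(t+s)\,ds$ satisfies $\kappa\le\bar\phi_e''\le K$ and $|\bar\phi_e-\phi_e|\le K\ell^2$. So $\nu_j$ is a bounded perturbation of a uniformly log-concave measure, and the Holley–Stroock lemma applies. The comparison also shows that the density of $\nu_j$ is at least $c\,e^{-K|z_j-z_*|^2/2}$ for some $z_*\in Z_j$.

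(ii) For $h\perp Z_j$,

$$\partial_h\nu_j(X)=\nu_j(\partial_hX)-\operatorname{Cov}_{\nu_j}(X,\partial_h\Phi_j).\tag{6.1}$$

Repeated use of (6.1) writes each quantity in (ii) as a sum of means of derivatives of $X$, covariances, and third cumulants. In each covariance or cumulant, one entry is $X$ or a first derivative of $X$. The other entries are components of $z_j$, $\nabla\Phi_j$ or $\nabla^2\Phi_j$, which are Lipschitz and so have bounded centred moments. Hölder's inequality and (i) give the bounds.

(iii) Since $\partial_hW_j=\nu_j(\partial_h\Phi_j)$, part (ii) bounds the second and third derivatives of $W_j$.

For $e\in S_j$, the coordinate $z\mapsto z_e$ has norm at least $(2d)^{-1/2}$ on $Z_j$. Under $\nu_j$, the density of $\eta_e$ is therefore at least $c$ on some interval of length $\ell$. By (B), $\nu_j((\phi_e'')_+)\ge c$. For $y\in H^1(\nu_j)$ it follows that

$$c\,\nu_j(y)^2\le2\nu_j((\phi_e'')_+y^2)+2K\operatorname{Var}_{\nu_j}y .$$

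Combining this with (i), and taking $\varepsilon_0$ small, we get

$$\nu_j(\phi_e''y^2+|\nabla y|^2)\ge c\,\nu_j(y^2).\tag{6.2}$$

We now use the variational formula of Ball, Barthe and Naor [19], whose derivation is short. Let $g$ solve the Poisson equation for $\nu_j$ with right side $\partial_h\Phi_j-\nu_j(\partial_h\Phi_j)$. Integration by parts and Bochner's identity give

$$\operatorname{Var}_{\nu_j}(\partial_h\Phi_j)=\nu_j(\nabla g\cdot\nabla^2\Phi_j\,h)=\nu_j\big(|\nabla^2g|_{\rm HS}^2+\nabla g\cdot\nabla^2\Phi_j\nabla g\big).$$

Put $y=h-\nabla g\in\mathbb R^{S_j}$. Since $h\perp\nabla g$, we have $|y|\ge|h|$. By (6.2),

$$\partial_h^2W_j=\nu_j(\partial_h^2\Phi_j)-\operatorname{Var}_{\nu_j}(\partial_h\Phi_j)=\sum_{e\in S_j}\nu_j(\phi_e''y_e^2+|\nabla y_e|^2)\ge c|h|^2 .$$

It remains to treat $S_0$, which is empty unless the lattice is clamped and $d\ge2$. A bond $e\in S_0$ joins an even free site $x'$ to a clamped site $x'+\mathbf n$. Choose a free neighbour $x$ of $x'$ with $x-x'\perp\mathbf n$. Then $x$ is a cluster, say the $j$th, and $x+\mathbf n$ is clamped. For $\eta=Du$,

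$$|\eta_e|=|u(x')-u(x+\mathbf n)|\le\sqrt2\,|\xi_j| .$$

Each $j$ is used a bounded number of times, so $\sum_{S_0}\eta_e^2\le C\sum_j|\xi_j|^2$ on $\mathcal G$. In a direction $\eta\in\mathcal G$, the Hessian of $\tilde W$ is thus at least

$$c\sum_j|\xi_j|^2+|z|^2-\varepsilon_0\sum_{e\in S_0}\eta_e^2\ge c'|\eta|^2$$

for small $\varepsilon_0$. ∎

### 6.2 Proof of Proposition 3.1

Under (A), the Poincaré inequality is the Brascamp–Lieb inequality. Under (B), let $\tilde\psi=\mathbb E[\psi\,|\,\xi]$. For $h\in\mathcal G\cap Z^\perp$,

$$\partial_h\tilde\psi=\mathbb E[\partial_h\psi\,|\,\xi]-\operatorname{Cov}\Big(\psi,\sum_jh_j\cdot\nabla\Phi_j\,\Big|\,\xi\Big).\tag{6.3}$$

The product of the $\nu_j$ has Poincaré constant at most $C$. Hence both $\operatorname{Var}(\psi|\xi)$ and, by (6.3), $|\nabla\tilde\psi|^2$ are at most $C\,\mathbb E[|\nabla_{\mathcal G}\psi|^2|\xi]$. Applying case (A) to $\tilde\mu$ and $\tilde\psi$ gives the Poincaré inequality for $\mu$.

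Linear test functions give $\Sigma\le CG$. Integration by parts gives $\operatorname{Cov}(\nabla E,u)=I$ and $\operatorname{Cov}(\nabla E)=\mu(\nabla^2E)\le CP_0$. By Cauchy–Schwarz, $\Sigma\ge cG$. The Poincaré inequality bounds the gap from below, and linear test functions bound it from above. ∎

### 6.3 Preliminaries on the projection $\Pi$

For $R\in[1,\infty]$ define

$$Q=\int_0^{R^2}De^{-tP_0}D^T\,dt,\qquad\bar Q=\Pi-Q.$$

Then $0\le Q\le\Pi$ and $Q=\Pi Q\Pi$, with $Q=\Pi$ when $R=\infty$. For a bond $o$, put

$$n(e)=\langle e-o\rangle,\qquad w(e)=n(e)^{-1/4}\exp(-|e-o|/R).$$

Weights act by multiplication. Let $\mathcal X_q$ be the space of random vectors with norm $(\sum_e\|Y_e\|_q^2)^{1/2}$, where $\|\cdot\|_q$ is the $L^q$ norm in probability.

**Lemma 6.2.** *Uniformly in $M$, $R$ and $o$,*

$$|\bar Q(e,b)|\le C(R+|e-b|)^{-d},\qquad\|wQw^{-1}\|\le C,\qquad\|\Pi\|_{\mathcal X_4\to\mathcal X_4}\le C .$$

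*Proof.* For every $a>0$, the $k$th differences of the heat kernel on $\mathbb Z^d$ satisfy

$$|\nabla^kp_t(x)|\le C_{k,a}(1+t)^{-(d+k)/2}\exp\big(-a|x|/\sqrt{1+t}\big).\tag{6.4}$$

This standard bound follows by shifting each contour in the Fourier integral by $\pm ia/\sqrt{1+t}$. For $k\ge1$ it also holds on a torus of period $L$, uniformly in $L$. To see this, sum over periodic images when $t\le L^2$, and use the Fourier series when $t>L^2$.

The clamped heat kernel is a signed sum of $2^d$ reflections of the kernel of period $2(M+1)$. No reflected site is closer than the original one. So in both settings $(De^{-tP_0}D^T)(e,b)$ obeys (6.4) with $k=2$ and $|x|=|e-b|$. Integration in $t$ gives the first claim, and also

$$|Q(e,b)|\le C\langle e-b\rangle^{-d}\exp(-2|e-b|/R).$$

The kernel of $wQw^{-1}-Q$ is therefore bounded by

$$C\langle e-b\rangle^{-d}\Big|\Big(\frac{n(b)}{n(e)}\Big)^{1/4}-1\Big|+CR^{-1}\langle e-b\rangle^{1-d}\exp(-|e-b|/R).$$

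The second term has bounded row and column sums. For the first we follow Stein [20] and apply Schur's test, for which it suffices that

$$\sum_b\langle e-b\rangle^{-d}\Big|\Big(\frac{n(b)}{n(e)}\Big)^{\pm1/4}-1\Big|\,n(b)^{-d/2}\le Cn(e)^{-d/2}.$$

Split the sum into three ranges.

* If $n(b)\le n(e)/2$, the summand is at most $Cn(e)^{1/4-d}n(b)^{-d/2-1/4}$.
* If $n(b)\ge2n(e)$, it is at most $Cn(e)^{-1/4}n(b)^{1/4-3d/2}$.
* Otherwise $|e-b|\le3n(e)$, and it is at most $C\langle e-b\rangle^{1-d}n(e)^{-1-d/2}$.

Each range contributes at most $Cn(e)^{-d/2}$. This proves the second claim.

On a torus, the block of $\Pi$ belonging to a pair of bond directions is a convolution of $\ell^2$ norm at most one. By (6.4), its kernel and the first differences of its kernel are $O(\langle x\rangle^{-d})$ and $O(\langle x\rangle^{-d-1})$.

We use the Banach-valued Calderón–Zygmund theorem on spaces of homogeneous type [21]. It says that such an operator, if bounded on $\ell^s(\mathcal Y)$ for one $s\in(1,\infty)$ and a Banach space $\mathcal Y$, is bounded for all such $s$. The constants here are uniform in the period. Thus $\Pi$ is bounded on $\ell^4$, then on $\ell^4(L^4)$ by Fubini, and then on $\ell^2(L^4)=\mathcal X_4$. The reflection formula transfers this to the clamped lattice. ∎

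### 6.4 Proof of Theorem 4.1 under (A)

The lower bound, in both cases, is (1.1) with $\psi=Pm_f\cdot u$.

Call a random vector $\zeta\in\mathcal G$, defined jointly with $\eta\sim\mu$, a *flux* for $f$ if

$$\operatorname{Cov}_\mu(f,\psi)=\mathbb E[\zeta\cdot\nabla_{\mathcal G}\psi(\eta)]\qquad\text{for all }\psi\in H^1(\mu).$$

Then $v=GD^T\zeta$ satisfies $Dv=\zeta$ and $\mathbb Ev=m_f$. Cauchy–Schwarz in (1.1) gives

$$\sigma_{f,P}^2\le2\,\mathbb E[v^TPv]=2m_f^TPm_f+2\operatorname{Tr}\big(PGD^T\operatorname{Cov}(\zeta)DG\big).\tag{6.5}$$

Since $GD^TDG=G$, it suffices to find a flux with $\operatorname{Cov}(\zeta)\le C[f]_p^2I$.

**Step 1: construction of a flux.** Let $B$ be a two-sided Brownian motion in $\mathbb R^{\mathcal B}$. In the variable $\eta$, the $P_0$-dynamics is

$$d\eta_t=-\Pi\nabla W(\eta_t)\,dt+\sqrt2\,\Pi\,dB_t .$$

It contracts at rate $\kappa$, so it has a stationary solution that is a function of $B$. Put $a_t=\nabla^2W(\eta_t)$ and $g_t=\nabla F(\eta_t)$. Let $J(t,s)$ solve $\partial_tJ=-\Pi a_tJ$ with $J(s,s)=\Pi$. Then $\|J(t,s)\|\le e^{-\kappa(t-s)}$ for $t\ge s$. The process

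$$\zeta_t=\int_{-\infty}^tJ(t,s)g_s\,ds$$

is stationary, has all moments, and satisfies $\dot\zeta_t=\Pi(g_t-a_t\zeta_t)$.

Let $\mathcal S_t$ be the transition semigroup. For smooth compactly supported $\psi$, reversibility and stationarity give

$$\operatorname{Cov}_\mu(f,\psi)=\int_0^\infty\mu(\nabla_{\mathcal G}f\cdot\nabla_{\mathcal G}\mathcal S_t\psi)\,dt=\int_0^\infty\mathbb E\big[J(t,0)g_0\cdot\nabla_{\mathcal G}\psi(\eta_t)\big]dt=\mathbb E[\zeta_0\cdot\nabla_{\mathcal G}\psi(\eta_0)].$$

By density, $\zeta_0$ is a flux. In particular $\mathbb E\zeta_0=Dm_f$.

**Step 2: decay in stronger norms.** Fix a constant $\lambda\ge\max(2\kappa,\sup\|\nabla^2W\|)$. Let $U(t,s)$ be the propagator on $\mathbb R^{\mathcal B}$ of

$$\dot y=-\lambda y+Q(\lambda-a_t)y .$$

It preserves $\mathcal G$, and $\|Q(\lambda-a_t)\Pi\|\le\lambda-\kappa$. Hence $\|U(t,s)\Pi\|\le e^{-\kappa(t-s)}$. Duhamel's formula

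$$U(t,s)=e^{-\lambda(t-s)}I+\int_s^tU(t,t')Q(\lambda-a_{t'})e^{-\lambda(t'-s)}dt'$$

then gives $\|U(t,s)\|\le5e^{-\kappa(t-s)}$.

Since $a_t$ has finite range, $\|wa_tw^{-1}\|\le C$. Lemma 6.2 and Gronwall's inequality give $\|wU(t,s)w^{-1}\|\le e^{C(t-s)}$. The three-lines theorem gives

$$\|w^\vartheta Uw^{-\vartheta}\|\le\|U\|^{1-\vartheta}\|wUw^{-1}\|^\vartheta\qquad(0\le\vartheta\le1),$$

and likewise for $Q$. So there is a constant $\gamma\in(0,\frac18]$ such that, for all $R$, all $o$ and $0\le\vartheta\le8\gamma$,

$$\|w^\vartheta U(t,s)w^{-\vartheta}\|\le Ce^{-\kappa(t-s)/2},\qquad\|w^\vartheta Qw^{-\vartheta}\|\le C.\tag{6.6}$$

For $R=\infty$ we have $J=U\Pi$. Taking $\vartheta=4\gamma$ and transposing gives, for $t\le0$,

$$|n^\gamma J(0,t)^T\theta|\le Ce^{\kappa t/2}|n^\gamma\theta| .\tag{6.7}$$

Next regard $J(0,t)^T$ as an operator on random vectors. Its norm on $\mathcal X_2$ is at most $e^{\kappa t}$. Both $\Pi$ and $a_s$ are bounded on $\mathcal X_4$, so the Dyson series bounds its norm there by $Ce^{C|t|}$. By Riesz–Thorin interpolation for mixed norms, there is a constant $q>2$ with

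$$\|J(0,t)^T\|_{\mathcal X_q\to\mathcal X_q}\le Ce^{\kappa t/2}.\tag{6.8}$$

Fix $p>d/\gamma$ with $1/p+1/q\le1/2$. Write $[f]=[f]_p$ and $\Gamma=\max_e\|\zeta_0(e)\|_p<\infty$.

**Step 3: sensitivity to the noise.** Perturb $dB_t$ by $h_t\,dt$, where $\int|h_t|^2dt=1$. The first variations are

$$\delta\eta_t=\sqrt2\int_{-\infty}^tJ(t,s)h_s\,ds,\qquad\delta\zeta_0=\int_{-\infty}^0J(0,t)\,\Xi_t\,\delta\eta_t\,dt,$$

where

$$\Xi_t=\nabla^2F(\eta_t)-\nabla^3W(\eta_t)[\zeta_t].$$

For fixed $M$, the exponential decay of $J$ and the growth assumptions justify these differentiations and give Malliavin differentiability with all moments. By Cauchy–Schwarz, $|\delta\eta_t|\le\kappa^{-1/2}$.

The matrix $\Xi_t$ is symmetric, and $\Xi_t(e,b)=0$ for $|e-b|>r$. With $\beta_t(e)=\max_b|\Xi_t(e,b)|$ we therefore have

$$|\Xi_tY|\le C|\beta_tY|,\qquad\|\beta_t(e)\|_p\le C(\Gamma+[f]).$$

For use in case (B) we include a multiplier $A(\eta)$. It is a block-diagonal matrix whose blocks, indexed by $j$, are sets of bonds of diameter at most two. Each block depends only on the corresponding $\eta_j$, and is bounded by $C$ in $C^1$.

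For deterministic $\theta$, put $X=\theta\cdot A(\eta_0)\zeta_0$ and $Y_t=J(0,t)^TA(\eta_0)^T\theta$. The Cameron–Martin norm of the Malliavin derivative of $X$ satisfies

$$|\mathcal DX|\le C\int_{-\infty}^0|\beta_tY_t|\,dt+C\Big(\sum_j|\theta_j|^2|\zeta_{0,j}|^2\Big)^{1/2}.\tag{6.9}$$

The last term is absent when $A=I$. We shall use the Gaussian Poincaré inequality $\|X-\mathbb EX\|_k\le C_k\||\mathcal DX|\|_k$ for $k\ge2$ [22].

**Step 4: $\Gamma\le C[f]$.** Take $A=I$. Since $\gamma p>d$,

$$\big\|\max_en(e)^{-\gamma}\beta_t(e)\big\|_p\le\Big(\sum_en(e)^{-\gamma p}\Big)^{1/p}\max_e\|\beta_t(e)\|_p\le C(\Gamma+[f]).$$

By (6.7) and (6.9),

$$\|\theta\cdot(\zeta_0-Dm_f)\|_p\le C(\Gamma+[f])\,|n^\gamma\theta| .$$

Let $R<\infty$ and choose $\theta=\bar Q\delta_o$. Lemma 6.2 gives $|n^\gamma\theta|\le CR^{\gamma-d/2}$. As $o$ is arbitrary,

$$\max_e\big\|\big(\bar Q(\zeta_0-Dm_f)\big)(e)\big\|_p\le CR^{\gamma-d/2}(\Gamma+[f]).\tag{6.10}$$

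Fix $o$ again and put $\omega=w^{8\gamma}$. Then $\omega(o)=1$. Since $4\gamma<d$, the $\ell^2$ norm of $\omega$ satisfies $|\omega|\le CR^{d/2-2\gamma}$.

The stationary process $y_t=Q\zeta_t$ solves

$$\dot y_t=-\lambda y_t+Q(\lambda-a_t)y_t+Q\big((\lambda-a_t)\bar Q\zeta_t+g_t\big).$$

Apply Duhamel's formula from $t=-\infty$, together with (6.6) and stationarity. This bounds $\||\omega y_0|\|_p$ by $C\||\omega\bar Q\zeta_0|\|_p+C\||\omega g_0|\|_p$. Since $\zeta_0=y_0+\bar Q\zeta_0$,

$$\|\zeta_0(o)\|_p\le C\big\||\omega\bar Q\zeta_0|\big\|_p+C\big\||\omega g_0|\big\|_p .$$

The mean of $\bar Q\zeta_0$ is $Dm_f-QDm_f$, whose weighted norm is at most $C|\omega|[f]$ by (6.6). Minkowski's inequality and (6.10) now give

$$\|\zeta_0(o)\|_p\le C|\omega|\big([f]+R^{\gamma-d/2}(\Gamma+[f])\big).$$

Taking the maximum over $o$,

$$\Gamma\le CR^{d/2}[f]+CR^{-\gamma}\Gamma ,$$

with $C$ independent of $R$ and $M$. Choosing $R$ to be a large constant gives $\Gamma\le C[f]$.

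**Step 5: the covariance.** For general $A$ we have $\|A(\eta_0)^T\theta\|_{\mathcal X_q}\le C|\theta|$. By Hölder's inequality, Step 4 and (6.8),

$$\mathbb E|\beta_tY_t|^2\le\sum_e\|\beta_t(e)\|_p^2\|Y_t(e)\|_q^2\le C[f]^2e^{\kappa t}|\theta|^2 .$$

Inserting this and Step 4 in (6.9) yields

$$\operatorname{Var}\big(\theta\cdot A(\eta_0)\zeta_0\big)\le C[f]^2|\theta|^2 .\tag{6.11}$$

The choice $A=I$ and (6.5) complete the proof. ∎

### 6.5 Proof of Theorem 4.1 under (B)

We use the notation of Section 6.1. Put $F^j=\sum_{e\in S_j}F_e$ and

$$\tilde F=\sum_j\nu_j(F^j)+\sum_{e\in S_0}F_e ,$$

so that $\tilde F=\mathbb E[F|\xi]$. The vector $\operatorname{Cov}_{\tilde\mu}(\tilde F,\eta)$ is the projection of $Dm_f$ onto $Z^\perp$, and this projection acts block by block. Together with Lemma 6.1(ii) and Jensen's inequality, this gives $[\tilde F]_p\le C[f]_p$, where the left side refers to $\tilde\mu$.

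Let $(\tilde\eta,\tilde\zeta)$ be the pair $(\eta_0,\zeta_0)$ constructed in Section 6.4 for $\tilde W$ and $\tilde F$. Let $\xi$ and $\zeta'$ be their projections onto $Z^\perp$. Conditionally on $\mathcal F=\sigma(\tilde\eta,\tilde\zeta)$, draw independent $z_j\sim\nu_j$. Then $\eta=\xi+z$ has law $\mu$.

Set $X_j=F^j-\zeta'_j\cdot\nabla\Phi_j$. The law of total covariance, the flux identity for $\tilde F$, and (6.3) give

$$\operatorname{Cov}_\mu(f,\psi)=\mathbb E[\zeta'\cdot\nabla_{\mathcal G}\psi]+\sum_j\mathbb E\operatorname{Cov}(X_j,\psi\,|\,\mathcal F).$$

Let $\tau_j\in Z_j$ be the gradient of the solution of the Poisson equation for $\nu_j$ with right side $X_j-\nu_j(X_j)$. By Lemma 6.1(i),

$$\operatorname{Cov}_{\nu_j}(X_j,\psi)=\nu_j(\tau_j\cdot\nabla\psi),\qquad\nu_j(|\tau_j|^2)\le C\big(\nu_j(|\nabla F^j|^2)+|\tilde\zeta_j|^2\big).$$

Thus $\zeta=\zeta'+\sum_j\tau_j$ is a flux for $f$. The $\tau_j$ are independent given $\mathcal F$, so

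$$\mathbb E\operatorname{Var}(\theta\cdot\zeta\,|\,\mathcal F)\le C\sum_j|\theta_j|^2\big(\mu(|\nabla F^j|^2)+\mathbb E|\tilde\zeta_j|^2\big).\tag{6.12}$$

By Step 4, this is at most $C[f]_p^2|\theta|^2$.

Since $\nu_j(\tau_j)=\operatorname{Cov}_{\nu_j}(X_j,z_j)$, the conditional mean has the form

$$\mathbb E[\zeta\,|\,\mathcal F]=A(\tilde\eta)\tilde\zeta+\alpha(\tilde\eta),\qquad\alpha_j=\operatorname{Cov}_{\nu_j}(F^j,z_j),\tag{6.13}$$

with $A=I$ and $\alpha=0$ on $S_0$. Lemma 6.1(ii), applied to the components of $\nabla\Phi_j$, shows that $A$ is a multiplier as in Step 3. Hence (6.11) controls the first term. For the second, the Poincaré inequality for $\tilde\mu$ and Lemma 6.1(ii) give

$$\operatorname{Var}(\theta\cdot\alpha)\le C\sum_j|\theta_j|^2\mu(|\nabla F^j|^2).$$

Altogether $\operatorname{Cov}(\zeta)\le C[f]_p^2I$, and (6.5) applies. ∎

### 6.6 Proofs of Corollary 4.2 and Theorem 4.3

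*Corollary 4.2.* We have $\mu(\nabla E^TG\nabla E)=\operatorname{Tr}(G\mu(\nabla^2E))\le CN$. By (1.1) and (3.1), $\sigma_{E,P_0}^2\le C\operatorname{Var}_\mu E\le CN$.

For the lower bound, take $\psi=(u-\mu(u))\cdot\nabla E$. Integration by parts gives $\operatorname{Cov}(E,\psi)=\mu(\psi)=N$. Since $\nabla\psi=\nabla E+\nabla^2E\,(u-\mu(u))$,

$$\mu(\nabla\psi^TG\nabla\psi)\le CN+C\operatorname{Tr}(P_0\Sigma)\le CN .$$

So $\sigma_{E,P_0}^2\ge cN$. By monotonicity, $\sigma_{E,P}^2\ge cN$ for every admissible $P$.

Because $D^T\mu(\nabla W)=\mu(\nabla E)=0$, the function $F(\eta)=W(\eta)-\mu(\nabla W)\cdot\eta$ represents $E$. Its first derivatives are centred and Lipschitz. If $m_E=0$, then $[E]_p\le C$, and Theorem 4.1 and (2.1) give the remaining claims. ∎

*Theorem 4.3(a).* The upper bound is Corollary 4.2. For the lower bound we use Ginibre's duplication argument [23].

Let $u,u'$ be independent with law $\mu$, and write $u=s+t$, $u'=s-t$. The density of $(s,t)$ is proportional to

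$$e^{-\sum_ek_e(D_es)^2}\,e^{-\sum_ek_e(D_et)^2}\exp\Big(2\sum_e\int\cos(\omega D_es)\cos(\omega D_et)\,\pi_e(d\omega)\Big).$$

Expanding the last factor shows that $(X,Y):=\mathbb E[X(s)Y(t)]$ is a positive semidefinite symmetric form, with $(1,1)=1$. For linear functions $a,b$ of $u$,

$$\operatorname{Cov}(a^2,-\cos b)=4(a\sin b,a\sin b)\ge0,$$

$$\operatorname{Cov}(a^2,b^2)=8(ab,ab)\ge8(ab,1)^2=2\mu(ab)^2 .$$

Sum over the components $a$ of $P^{1/2}u$ and over the terms of $E$. This gives

$$\operatorname{Cov}(E,u^TPu)\ge\kappa\operatorname{Tr}(P\Sigma P_0\Sigma).$$

The symmetric matrix $P_0^{1/2}\Sigma P_0^{1/2}$ is at least $cI$, so its square is at least $c^2I$. That is,

$$\Sigma P_0\Sigma\ge c^2G.\tag{6.14}$$

Now use (1.1) with $\psi=u^TPu$, for which the denominator is $4\operatorname{Tr}(P\Sigma)\le C\operatorname{Tr}(PG)$. ∎

*Theorem 4.3(b).* For any of our energies, the virial $V=\frac12u\cdot\nabla E$ satisfies

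$$\operatorname{Cov}(V,\psi)=\tfrac12\mu(u\cdot\nabla\psi).\tag{6.15}$$

Here $\mu(u)=0$, so $\sigma_{V,P}^2=\frac12\operatorname{Tr}(P\Sigma)$. The supremum in (1.1) is attained at $u^TPu$.

Next, $E-V=\sum_eF_e(\eta_e)$ with $F_e(t)=\phi_e(t)-\frac12t\phi_e'(t)$. These functions are even, and $F_e''(t)=-\frac12t\phi_e'''(t)$. Hence $[E-V]_p\le C\varepsilon$, and Theorem 4.1 gives

$$|\sigma_{E,P}-\sigma_{V,P}|\le C\varepsilon\operatorname{Tr}(PG)^{1/2}.$$

It remains to compare $\Sigma$ with $H^{-1}$. Write $\phi_e'(t)=\phi_e''(0)t+\varrho_e(t)$, where $|\varrho_e'(t)|\le\varepsilon|t|$. For $l\in\mathbb R^N$ and $h=H^{-1}l$,

$$l^TH^{-1}l=\operatorname{Cov}(h\cdot\nabla E,\,l\cdot u)=l^T\Sigma l+\operatorname{Cov}\Big(\sum_e(D_eh)\varrho_e(\eta_e),\,l\cdot u\Big).$$

By (3.1), the last term has absolute value at most $C\varepsilon|Dh|(l^TGl)^{1/2}\le C\varepsilon\,l^TGl$. Since $cG\le H^{-1}\le CG$, the claim follows. ∎

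*Theorem 4.3(c).* Let $\mu_T\propto e^{-E/T}$ and $s(T)=\mu_T(u^TPu)$. The argument of Section 6.2 gives $s(T)\ge cT\operatorname{Tr}(PG)$ with $c$ independent of $T$, while $s(1)\le C\operatorname{Tr}(PG)$. Fix a constant $T_1$ so large that

$$s(T_1)^{1/2}-s(1)^{1/2}\ge\operatorname{Tr}(PG)^{1/2}.$$

For $T\ge1$, (1.1) gives

$$s'(T)=T^{-2}\operatorname{Cov}_{\mu_T}(E,u^TPu)\le\sqrt{2s(T)}\;\sigma_{E,P}(T).$$

Integration and Cauchy–Schwarz give the lower bound. The energies $E/T$ satisfy our assumptions uniformly for $T\in[1,T_1]$, so Corollary 4.2 gives the upper bound. ∎

### 6.7 Proof of Theorem 4.4

Since $m_{f_e}=\Sigma D^T\delta_e$, Theorem 4.1 and (6.14) give

$$\sum_e\sigma_{f_e,P}^2\ge2\operatorname{Tr}(P\Sigma P_0\Sigma)\ge c\operatorname{Tr}(PG).$$

By the inequality in (6.5), the upper bound follows if the fluxes $\zeta^e$ of $f_e$ satisfy $\sum_e\mathbb E(\theta\cdot\zeta^e)^2\le C|\theta|^2$.

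Under (A), the $\zeta^e$ are the columns of $\int_{-\infty}^0J(0,t)\,dt$. This matrix has norm at most $1/\kappa$, which proves the claim.

Under (B), apply Section 6.5 to $F=\eta_e$. The vectors $\nabla\tilde F$ and $\alpha$ are bounded and supported in the block containing $e$. As $e$ varies, they form the columns of matrices of norm at most $C$. The same is then true of the vectors $\tilde\zeta^e$. Summing (6.12), and the second moments from (6.13), over $e$ gives the claim.

For identical springs on the periodic lattice, translations and permutations of coordinates act transitively on the bonds. They preserve $E$, $I$ and $P_0$, so the last assertion follows from (2.1). ∎

### 6.8 Proof of Theorem 4.5

The upper bound follows from $I\le CM^2P_0$.

We have $P_0h=\lambda_1h$, with $\lambda_1\asymp M^{-2}$ and $|h|^2\asymp N$. The vector $\theta=Dh$ satisfies $|\theta|^2\asymp N/M^2$ and $\max_e|\theta_e|\le C/M$. Hence $\sum_e|\theta_e|\ge cN/M$.

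Put $X=\sum_e|\theta_e|\chi'(\eta_e)$, so that $h\cdot\nabla E=\lambda_1h\cdot u+\varepsilon X$. Integration by parts gives $\operatorname{Cov}(E,h\cdot\nabla E)=\mu(h\cdot\nabla E)=0$. Therefore

$$\lambda_1\,h\cdot m_E=-\varepsilon\operatorname{Cov}(E,X).\tag{6.16}$$

Given all other sites, the law of a free site has a potential with second derivative at most $3d$, so its density is bounded. The density of each $\eta_e$ is therefore bounded by $C$. By (6.15),

$$\operatorname{Cov}(V,X)=\tfrac12\sum_e|\theta_e|\,\mu(\eta_e\tanh\eta_e)\ge cN/M .$$

Moreover,

$$E-V=\varepsilon\sum_es_e\big(\chi(\eta_e)-\tfrac12\eta_e\chi'(\eta_e)\big).$$

The function in brackets has the bounded derivative $\frac12(\log\cosh t-t\tanh t)$. By (3.1), $\operatorname{Var}(E-V)\le C\varepsilon^2N$ and $\operatorname{Var}X\le C|\theta|^2$. Thus

$$\operatorname{Cov}(E,X)\ge(c-C\varepsilon)N/M .$$

For small $\varepsilon$, (6.16) gives $|m_E|\ge|h\cdot m_E|/|h|\ge c\,\varepsilon M\sqrt N$. Theorem 4.1 yields $\sigma_{E,I}^2\ge c\,\varepsilon^2M^2N$, while $\sigma_{E,P_0}^2\le CN$ by Corollary 4.2. ∎
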